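# Homophily under Overlapping Portfolios: Gross Substitutes or Anything Goes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng, Yang and Wang (2025) show that fire-sale spillovers sort banks into homophilous clusters. Their model has many industries, but their sorting results are proved for one. We ask which sets of portfolios guarantee a core-stable partition for every population of banks. With linear price impact, the guarantee holds if and only if the portfolios are gross substitutes: their liquidity-weighted overlap matrix has an inverse with nonpositive off-diagonal entries. Distressed banks then sort into tiers by leverage, and if overlaps connect the portfolios, this is generically the only stable partition. Otherwise anything goes. The patterns in which marked pairs of banks share a cluster, across all stable partitions, can form any prescribed set, including the empty set. Deciding existence is then NP-hard for each fixed rational choice of portfolios and liquidity. With exponential price impact, the negative result is unchanged. The positive result holds if the portfolios are substitutes at every liquidity profile, or if they are strict substitutes and all banks are close to the regulatory ratio.

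## 1 Introduction

**Motivation** Do banks that are free to choose their company end up with banks like themselves? Weng, Yang and Wang (2025), henceforth WYW, give a mechanism for this. After a shock, each bank must shrink its balance sheet to meet a leverage requirement. Sales by others in its cluster lower the value of its assets and so do part of the shrinking for it. Sellers therefore welcome other sellers and avoid banks that would respond by creating credit. This crowding-out effect produces a hierarchy of clusters ordered by leverage.

WYW formulate the model for arbitrary overlapping portfolios, but their proofs of crowding-out and sorting use a single price. With one price, all banks rank clusters in the same way. With several, they need not: a new seller can help one incumbent and hurt another. So WYW's main question, which structures sustain stable homophily, remains open in their own model.

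We show that the answer turns on a classical condition, imposed on the investors who buy what the banks sell.

**Results** Fix a finite menu of portfolios. A population may contain any number of banks, with any sizes and leverage ratios, each holding a portfolio from the menu. A partition is stable if no group of banks can all sell less by forming their own cluster. Let $G$ be the matrix of liquidity-weighted overlaps between portfolios. The portfolios are *gross substitutes* if $G^{-1}$ exists and has no positive off-diagonal entry.

Our first result, Theorem 4.1, shows that substitutes produce homophily. Distressed banks fall into tiers, all banks rank the tiers alike, and each tier takes an interval of leverage ratios from each portfolio. This partition is stable, and for a connected menu it is generically the only stable one. The theorem holds for linear price impact. It also holds for WYW's exponential impact if the portfolios are substitutes at every liquidity profile, or if they are strict substitutes and all banks are close to the regulatory ratio.

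Our main result, Theorem 4.2, is a strong converse, valid for both forms of price impact. On *every* menu that violates the condition, stability places no restriction on which marked pairs of banks end up together. Any set of such patterns is exactly the set generated by the stable partitions of some population. In particular, some populations have no stable partition, and recognizing them is computationally hard. This happens at arbitrarily small levels of distress, and WYW's policy of immobilizing credit creators does not prevent it.

Together the theorems give an exact criterion (Corollary 4.3): at given liquidity for linear impact, and across all liquidity profiles for exponential impact. Any two portfolios pass. Any menu with more portfolios than industries fails.

**Related Literature** Our setting is a hedonic game. With one industry it has the common ranking property of Farrell and Scotchmer (1988). Theorem 4.1 uses the top-coalition argument of Banerjee, Konishi and Sönmez (2001). We obtain the top coalition from the order theory of matrices with nonpositive off-diagonal entries, as in Chandrasekaran (1970) and Cottle and Veinott (1972). Pycia (2012) characterizes stability on rich preference domains by pairwise alignment. His theorem does not cover our domains, where stability can be guaranteed without aligned preferences.

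Substitutability is central to existence in markets and matching (Kelso and Crawford, 1982), and is necessary there in a maximal-domain sense (Gul and Stacchetti, 1999; Doğan and Erdil, 2026). Those results restrict the participants' own demands. Ours concerns one-sided group formation, and it restricts an externality. The phrase "anything goes" is borrowed from the theory of excess demand (Debreu, 1974).

Core existence is NP-hard in many classes of hedonic games (Ballester, 2004; Peters and Elkind, 2015). The general criteria of Peters and Elkind require that agents can rank partners freely. Here all banks with the same portfolio share one ranking of clusters, so new constructions are needed.

Baccara and Yariv (2013) and Sadler and Golub (2021) also derive homophily from games played within endogenous groups or networks. With linear impact, our clearing system is a network game of strategic substitutes as in Bramoullé, Kranton and D'Amours (2014), with actions of either sign. We know of no earlier characterization of the interaction matrices for which such games always admit stable groups.

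Section 2 sets out the model. Section 3 studies clearing and crowding-out. Section 4 states the theorems, Section 5 discusses policy and scope, and Section 6 concludes. Proofs are in the appendices.

## 2 Model

**Agents** There are $k$ industries. A *menu* is an $m\times k$ matrix $\Pi$ whose rows $\pi_1,\dots,\pi_m$ are distinct probability vectors. It is *connected* if its rows cannot be split into two nonempty groups that have no industry in common. A *population* is a set $N$ of $n$ banks. Bank $i$ has size $A_i>0$, leverage ratio $\theta_i$ (equity over assets), and *type* $t(i)$, meaning that it holds portfolio $\pi_{t(i)}$.

**Response to Crisis** A shock $\varepsilon\in(0,1)$ writes down all assets. To meet the regulatory ratio $\bar\theta\in(0,1)$, bank $i$ must shrink its assets by $A_iL_i$, where

$$L_i=\frac{\bar\theta-\theta_i+(1-\bar\theta)\varepsilon}{\bar\theta}.$$

We call $L_i$ the bank's *need* and treat it as a primitive. The bank is *distressed* if $L_i>0$ and *sound* otherwise. A small positive need describes a bank that was compliant before the shock and is solvent after it.

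### 2.1 Clearing Process

Net sales $Q$ in industry $l$ devalue it by the fraction $f_l(Q)$. Given a liquidity profile $\beta\in\mathbb R^k_{++}$, we consider

$$f_l(Q)=1-e^{-\beta_lQ}\quad\text{(exponential impact)},\qquad f_l(Q)=\beta_lQ\quad\text{(linear impact)}.$$

WYW use the first form with equal $\beta_l$. The second is used by Greenwood, Landier and Thesmar (2015).

As in WYW, each cluster $S\subseteq N$ clears independently of the others. Let $x_i$ be the sales of bank $i\in S$, and let $X_t$ be the total sales of type $t$ in $S$. Clearing requires

$$\frac{x_i}{A_i}+u_{t(i)}=L_i\quad(i\in S),\qquad u_t=\sum_l\pi_{tl}\,f_l\big((\Pi^\top X)_l\big).\tag{2.1}$$

This is WYW's system (3.2) divided by $A_i$. The number $u_t$ is the *discount* on portfolio $t$. Credit is unrestricted: $x_i<0$ means credit creation, and net industry sales may be negative.

We write $x_i(S)$, $X(S)$ and $u(S)$ for the solution, with $X(\varnothing)=u(\varnothing)=0$. A nonempty cluster is a *bail-in cluster* if all its members have strictly positive sales.

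### 2.2 Stable Partitions

Following WYW, a bank prefers to sell less. By (2.1), it prefers a larger discount on its own portfolio. For a partition $\mathcal P$ of $N$, let $x_i(\mathcal P)$ be the sales of $i$ in its cluster.

**Definition 2.1** (Stability). A nonempty cluster $S$ *blocks* $\mathcal P$ if $x_i(S)<x_i(\mathcal P)$ for every $i\in S$. The partition is *stable* if no cluster blocks it, and *weakly stable* if no bail-in cluster blocks it.

Stability is the usual core. It is more demanding than the stopping rule of WYW's splitting process, since banks from different clusters may regroup. Weak stability accounts for their policy switch, which forbids credit creators to move. The members of a blocking bail-in cluster sell both before and after they move, so the switch cannot stop them.

## 3 Properties of Equilibrium

### 3.1 Existence and Uniqueness of Equilibrium

**Lemma 3.1.** *For every menu, liquidity profile and cluster, (2.1) has exactly one solution. The solutions $x,x'$ for two vectors of needs $L,L'$ satisfy $\|x-x'\|_2\le(\max_iA_i)\|L-L'\|_2$.*

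No upper bound on $\beta$ is needed, so preferences over clusters are always well defined.

### 3.2 Gross Substitutes and the Crowding-Out Effect

Let $G(\beta)=\Pi\,\mathrm{diag}(\beta)\,\Pi^\top$. Its $(s,t)$ entry is the overlap of portfolios $s$ and $t$, weighted by illiquidity.

**Definition 3.1** (Gross substitutes). A matrix $G$ *has gross substitutes* if it is invertible and $(G^{-1})_{st}\le0$ for all $s\ne t$. It has *strict* gross substitutes if all these inequalities are strict.

With linear impact, outside investors absorb the quantities $X=G(\beta)^{-1}u$ at discounts $u$. The condition says that a deeper discount on one portfolio never raises their demand for another.

**Assumption S.** One of the following holds.

- (S1) Impact is linear and $G(\beta)$ has gross substitutes.
- (S2) Impact is exponential and $G(\beta')$ has gross substitutes for every $\beta'\in\mathbb R^k_{++}$.
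- (S3) Impact is exponential, $G(\beta)$ has strict gross substitutes, and $|L_i|\le\bar L$ for all $i$.

The constant $\bar L>0$ is given by Lemma A.2. It depends on $\Pi$ and $\beta$, but not on the number or sizes of the banks. We write $\ll$ for strict inequality in every coordinate.

**Lemma 3.2** (Crowding-out). *Suppose Assumption S holds. Let $S,S'$ be clusters, and let $c$ be either $u(S)$ or $u(S')$. Suppose that*

$$L_i\ge c_{t(i)}\quad(i\in S'\setminus S),\qquad L_i\le c_{t(i)}\quad(i\in S\setminus S').\tag{3.1}$$

*Then $u(S)\le u(S')$. If the menu is connected and some inequality in (3.1) is strict, then $u(S)\ll u(S')$.*

Admitting sellers or expelling credit creators thus weakly benefits every incumbent, whatever its portfolio.

### 3.3 Example

Without substitutes, both crowding-out and stability can fail. Take linear impact with $\beta_1=\beta_2=1/1000$. Three banks of size $8000$ hold the portfolios $(\frac34,\frac14)$, $(\frac14,\frac34)$ and $(\frac12,\frac12)$, and $(A_iL_i)=(402,318,310)$. Each cluster solves the corresponding subsystem of

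$$\begin{pmatrix}6&3&4\\3&6&4\\4&4&5\end{pmatrix}x=\begin{pmatrix}402\\318\\310\end{pmatrix}.$$

| Cluster | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|
| each bank alone | 67 | 53 | 62 |
| $\{1,2\}$ | 54 | 26 | |
| $\{2,3\}$ | | 25 | 42 |
| $\{1,3\}$ | 55 | | 18 |
| $\{1,2,3\}$ (rounded) | 57.1 | 29.1 | −6.9 |

When bank 2 joins $\{1,3\}$ as a seller, it crowds out bank 3 so strongly that bank 1 must sell more.

No partition is weakly stable. If $\{1,2\}$ forms, then $\{2,3\}$ blocks. If $\{2,3\}$ forms, then $\{1,3\}$ blocks. The other three partitions are blocked by $\{1,2\}$.

## 4 Characterization of Homophily

### 4.1 Hierarchy

Given a set $R$ of banks, clear it and discard the banks with nonpositive sales. Repeat until no bank is discarded, and call the result $T(R)$. This extends WYW's maximal bail-in cluster to many industries.

Put $T_1=T(N)$, $T_2=T(N\setminus T_1)$, and so on, as long as a distressed bank remains. The *tier partition* consists of these tiers, with every remaining bank alone.

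**Theorem 4.1** (Hierarchy). *Suppose Assumption S holds.*

1. *The tier partition is well defined, is found with at most $n^2$ clearings, and is stable.*
2. *The discounts $u^j=u(T_j)$ satisfy $u^1\ge u^2\ge\dots\ge0$. With $u^0=+\infty$,*
$$T_j=\{i:\ u^j_{t(i)}<L_i\le u^{j-1}_{t(i)}\}.$$
3. *Let the menu be connected, and fix the sizes and types. Outside a Lebesgue-null set of needs, every weakly stable partition contains all the tiers as clusters, and the tier partition is the only stable partition.*

Need is decreasing in $\theta_i$, so part 2 is homophily by leverage. If two banks of one type share a tier, so does every bank of that type whose ratio lies between theirs. The cutoffs differ across portfolios, but all types order the tiers in the same way.

### 4.2 Anything Goes

Mark $r\ge1$ pairs of banks. The *pattern* of a partition is the vector $y\in\{0,1\}^r$ with $y_j=1$ exactly when the $j$-th pair shares a cluster.

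**Theorem 4.2** (Anything goes). *Suppose $G(\beta)$ does not have gross substitutes. Let impact be linear or exponential, and fix $\ell>0$.*

1. *For every $r\ge1$ and every $\mathcal F\subseteq\{0,1\}^r$, there is a population with needs in $(0,\ell)$ and $r$ marked pairs whose stable partitions have exactly the patterns in $\mathcal F$. Its weakly stable partitions also have exactly these patterns. Both properties survive small changes of sizes and needs.*
2. *If $\Pi$ and $\beta$ are rational and fixed, such a population can be computed in polynomial time from a Boolean circuit accepting $\mathcal F$. Hence it is NP-hard to decide whether a population on this menu has a stable partition, or a weakly stable one.*

Taking $\mathcal F=\varnothing$ gives a population in which some group of sellers always wants to regroup. Taking $\mathcal F=\{0,1\}^r$ gives at least $2^r$ stable partitions. An arbitrarily small positive entry off the diagonal of $G(\beta)^{-1}$ is enough for both.

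### 4.3 The Criterion

**Corollary 4.3.**

1. *With linear impact and given $\beta$, every population has a stable partition if and only if $G(\beta)$ has gross substitutes.*
2. *With either form of impact, the following are equivalent.*
   - *(a) Every population has a stable partition at every $\beta\in\mathbb R^k_{++}$.*
   - *(b) $G(\beta)$ has gross substitutes at every $\beta\in\mathbb R^k_{++}$.*
   - *(c) $\Pi$ has rank $m$, and every vector orthogonal to $m-1$ linearly independent columns of $\Pi$ has at most one positive and at most one negative entry.*

Any two portfolios satisfy (b). So does a menu in which each portfolio combines one common industry with an industry of its own, by the Sherman–Morrison formula. A menu with linearly dependent rows fails at every $\beta$. In particular, Theorem 4.2 applies to any three portfolios over two industries.

### 4.4 Proof Outline of Theorems

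For Theorem 4.1, Lemma 3.2 shows that $T(R)$ maximizes all $m$ discounts at once among the subsets of $R$. None of its members can be tempted away, and the argument repeats on the remaining banks.

Theorem 4.2 is proved by induction on $m$. The base cases have three types, two of which overlap too little with each other relative to their overlaps with the third. If these two overlap at all, we tune three large banks to be almost indifferent among their pairings. The pairings then cycle unless a set of small banks solves a subset-sum problem. If they do not overlap, banks of the third type act like bins that want to be full, while the other banks want spare room. We build logic gates from this conflict.

For the inductive step, we add many large banks of one type, with nearly equal needs. They cannot share a cluster, and every cluster needs one. This pins down their portfolio's discount and replaces $G$ by a Schur complement. Finally, scaling down all needs carries the result from linear to exponential impact.

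## 5 Discussion

### 5.1 Restricted Credit

Since Theorem 4.2 covers weak stability, restricting the movement of credit creators does not restore existence. Restricting credit creation itself does.

**Proposition 5.1.** *Replace the first equation of (2.1) by $x_i=A_i\max\{L_i-u_{t(i)},0\}$. Then clearing is unique, and the partition $\{N\}$ is stable for every menu and population.*

Unrestricted credit is therefore responsible both for the segmentation in Theorem 4.1 and for the instability in Theorem 4.2.

### 5.2 Scope

One case is not settled. Suppose impact is exponential and $G(\beta)$ has gross substitutes at the actual $\beta$, but not at every liquidity profile. Theorem 4.1 then applies only when substitutability is strict and needs are small. Also, Theorem 4.2 shows that the populations it describes contain an open set. It does not say how common they are.

## 6 Conclusion

WYW's crowding-out effect is a form of gross substitutability. Under Assumption S, their hierarchy extends to overlapping portfolios and resists every coalition. When substitutability fails, the same micromotives can generate any set of stable patterns, or none. With linear impact these two cases exhaust all menus, and one matrix inversion tells them apart.

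## Appendix A. Clearing Equilibrium and Crowding-Out

### A.1 Proof of Lemma 3.1

The left side of the first equation in (2.1) is the gradient of

$$\sum_{i\in S}\frac{x_i^2}{2A_i}+\sum_l\int_0^{(\Pi^\top X)_l}f_l(Q)\,dQ.\tag{A.1}$$

Each $f_l$ is increasing, so this function is strongly convex with modulus $1/\max_iA_i$. Its gradient is therefore a bijection of $\mathbb R^S$ whose inverse is Lipschitz with constant $\max_iA_i$. ∎

By the implicit function theorem, the solution is also continuous in the sizes.

### A.2 Proof of Lemma 3.2

Call $B$ a *Stieltjes matrix* if it is symmetric, positive definite, and nonpositive off the diagonal. The following maximum principle is standard.

**Lemma A.1.** *Let $B$ be a Stieltjes matrix. If $(Bz)_t\le0$ whenever $z_t>0$, then $z\le0$.*

*Proof.* Split $z=z^+-z^-$ into positive and negative parts. Then

$$0\ge z^+\cdot Bz=z^+\cdot Bz^+-z^+\cdot Bz^-\ge z^+\cdot Bz^+,$$

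so $z^+=0$. ∎

**Lemma A.2.** *The constant $\bar L>0$ in (S3) can be chosen, depending only on $\Pi$ and $\beta$, so that the following holds. Under Assumption S, any two clusters satisfy*

$$X(S)-X(S')=B\,\big(u(S)-u(S')\big)$$

*for some Stieltjes matrix $B$, which is irreducible if the menu is connected.*

*Proof.* Apply the mean value theorem in each industry. This gives $u(S)-u(S')=G(\beta')(X(S)-X(S'))$, where $\beta'_l>0$ is a slope of $f_l$ between the two volumes. Whenever $G(\beta')$ has gross substitutes, take $B=G(\beta')^{-1}$. If $B$ were block diagonal, so would be $G(\beta')$, and the menu would be disconnected. This settles (S1) and (S2).

For (S3), choose a compact neighborhood $\mathcal D\subset\mathbb R^k_{++}$ of $\beta$ on which gross substitutes holds. Choose $\rho>0$ such that $\beta'\in\mathcal D$ whenever both aggregates satisfy $\|X\|_\infty\le\rho$. It remains to keep every cluster in this box.

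Suppose a cluster has $\|X\|_\infty\le\rho$. Comparing it with the empty cluster gives $X=Bu$, with $B=G(\beta')^{-1}$ and $\beta'\in\mathcal D$. Put $v=G(\beta')\mathbf 1\gg0$ and $\bar u=\bar Lv/\min_tv_t$. If $u_t>\bar u_t$, then $u_t>\bar L$, so $X_t\le0\le(B\bar u)_t$. Lemma A.1 gives $u\le\bar u$, and symmetrically $u\ge-\bar u$. Thus $\|X\|_\infty\le C\bar L$, where $C$ depends only on $\Pi$ and $\mathcal D$.

Set $\bar L=\rho/(2C)$. For any cluster, multiply all needs by a factor running from $0$ to $1$. The norm $\|X\|_\infty$ starts at $0$, moves continuously, and never lies in $(\rho/2,\rho]$. So it stays at most $\rho/2$. ∎

*Proof of Lemma 3.2.* Let $z=u(S)-u(S')$, and take $B$ from Lemma A.2. If $z_t\ge0$, then $u_t(S')\le c_t\le u_t(S)$. With sums over banks of type $t$, (2.1) and (3.1) give

$$X_t(S)\le\sum_{i\in S}A_i(L_i-c_t)\le\sum_{i\in S'}A_i(L_i-c_t)\le X_t(S').\tag{A.2}$$

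So $(Bz)_t\le0$ whenever $z_t\ge0$, and Lemma A.1 gives $z\le0$.

Now let the menu be connected, and suppose $z_t=0$ for some $t$. Every term of $(Bz)_t$ is nonnegative and their sum is nonpositive. Hence $z_s=0$ whenever $B_{ts}<0$, and irreducibility gives $z=0$. Then $X(S)=X(S')$, so (A.2) holds with equality for every type. No inequality in (3.1) can therefore be strict. ∎

## Appendix B. Proof of Theorem 4.1

**The top tier.** Let $R$ contain a distressed bank, and let $R=S_0\supsetneq S_1\supsetneq\dots\supsetneq S_h=T$ be the discarding process. Lemma 3.2 with $c=u(S_j)$ gives $u(S_j)\le u(S_{j+1})$. Every discarded bank therefore has $L_i\le u_{t(i)}(T)$, and

$$T=\{i\in R:\ L_i>u_{t(i)}(T)\}.\tag{B.1}$$

Since $u(\varnothing)=0$, the set $T$ is nonempty. It is a bail-in cluster, so $u(T)\ge0$ and its members are distressed. Lemma 3.2 with $S'=T$ and $c=u(T)$ now gives

$$u(S)\le u(T)\quad\text{for every }S\subseteq R.\tag{B.2}$$

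There are at most $n$ tiers, and each takes at most $n$ clearings. Part 2 follows from (B.1) and (B.2).

**Stability.** Suppose $S$ blocks. If $S$ contains a distressed bank, let $T_j$ be the first tier that it meets. By (B.2), $u(S)\le u(T_j)$, so the banks in $S\cap T_j$ do not gain. Thus all members of $S$ are sound.

A lone bank's sales have the sign of its need, so $x_j(S)<x_j(\{j\})\le0$ for all $j\in S$. Fix $i\in S$. Lemma 3.2 with $S'=\{i\}$ and $c=u(S)$ gives $u(S)\le u(\{i\})$. So $i$ does not gain, a contradiction.

**Uniqueness.** Assume $L_i\ne u_{t(i)}(S)$ whenever $i\notin S$, including $S=\varnothing$. This excludes a null set, because $u(S)$ does not depend on $L_i$. By Lemma 3.2, (B.2) is then strict in every coordinate for $S\ne T$.

Hence the bail-in cluster $T_1$ blocks any partition that does not contain it. Among partitions containing $T_1$, the cluster $T_2$ blocks any that does not contain it, and so on. Every weakly stable partition thus contains all the tiers.

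Finally, suppose a stable partition has a cluster $S$ of two or more sound banks. No singleton blocks, so $x_j(S)\le x_j(\{j\})<0$ for all $j\in S$. The strict part of Lemma 3.2 gives $u(S)\ll u(\{i\})$ for $i\in S$. Then $\{i\}$ blocks, a contradiction. ∎

## Appendix C. Proof of Theorem 4.2

### C.1 Preliminaries

Impact is linear until Section C.6. An *overlap matrix* is a symmetric positive semidefinite matrix with nonnegative entries whose principal minors of orders one and two are positive. Distinct probability vectors are not proportional, so $G(\beta)$ is an overlap matrix.

We consider populations on any overlap matrix $G$, with $u=GX$. Then $x(S)=M_S^{-1}L_S$, where

$$M_S=\mathrm{diag}(1/A_i)+\big(G_{t(i)t(j)}\big)_{i,j\in S}$$

is positive definite.

**Definition C.1.** A population with positive needs and $r$ marked pairs *represents* $\mathcal F\subseteq\{0,1\}^r$ if:

- (R1) every weakly stable partition has its pattern in $\mathcal F$;
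- (R2) every $y\in\mathcal F$ is the pattern of a partition $\mathcal P$ into bail-in clusters such that each nonempty $S\notin\mathcal P$ has a member with $x_i(S)>x_i(\mathcal P)$. We say that this member *rejects* $S$.

The matrix $G$ is *universal* if every $\mathcal F$ is represented by a population on $G$.

The partitions in (R2) are stable. So under (R1) and (R2), the stable and the weakly stable patterns both equal $\mathcal F$. Both properties are certified by finitely many strict inequalities of the forms $x_i(S)>0$ and $x_i(S)<x_i(S')$. They therefore survive small perturbations.

A matrix is universal if one of its principal submatrices is, since types may be left unused. Universality is also unchanged by *rescaling* $G$ to $cDGD$, with $c>0$ and $D$ positive diagonal. Indeed, replacing $(A_i,L_i)$ by $(A_i/(cD_t^2),\,cD_tL_i)$ for banks of type $t$ divides their sales by $D_t$ in every cluster.

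Call a cluster *acceptable* if no member sells more in it than alone. With positive needs, singletons are bail-in clusters. So every cluster of a weakly stable partition is acceptable.

**Lemma C.1.** *Let all needs lie in $(0,\Lambda]$. There is a constant $C$, depending only on $G$, $n$ and $\Lambda$, such that two banks of the same type in an acceptable cluster satisfy $|L_i-L_j|\le C(1/A_i+1/A_j)$.*

*Proof.* Acceptability gives $x_j\le C_0:=\Lambda/\min_tG_{tt}$ for all members. The equation of bank $i$ then gives $(1/A_i+G_{t(i)t(i)})x_i\ge-nC_0\max_{s,t}G_{st}$. So all sales are bounded in absolute value by such a constant $C$. For equal types, $L_i-L_j=x_i/A_i-x_j/A_j$. ∎

From now on, $\mathcal F$ is given by a circuit of two-input NOR gates.

### C.2 Three Types with Positive Overlap

**Lemma C.2.** *A $3\times3$ overlap matrix with $0<G_{12}G_{33}<G_{13}G_{23}$ is universal.*

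*Proof.* **Encoding.** We use the standard digit encoding for subset sum (Karp, 1972). Give each input and gate of the circuit a binary variable. For a gate $g$ with inputs $a,b$, impose $y_a+y_b+2y_g+s_g=2$, where $s_g$ is a new binary variable. This can be satisfied exactly when $y_g=\mathrm{NOR}(y_a,y_b)$. For each input $a$, impose $y_a+s_a=1$ with $s_a$ new. Require the output variable to equal $1$.

Every left side is at most $5$, so we can combine the equations as decimal digits. We obtain positive integers $z_1,\dots,z_q$ and $W\le\sum_jz_j$. The sets $J$ with $z(J):=\sum_{j\in J}z_j=W$, restricted to the input variables, give exactly $\mathcal F$.

Put $\hat z_j=z_j+2^{-j-2}$. The subset sums $\hat z(J)$ are distinct, and $0\le\hat z(J)-z(J)<1/4$.

**Population.** Rescale with $D=\mathrm{diag}(G_{23},G_{13},G_{12})$ and $c=1/(G_{12}G_{13}G_{23})$. All off-diagonal entries become $1$. Write the diagonal entries as $1+d_t$. The hypothesis gives $-1<d_3<0$, and the minors of order two give $d_1,d_2>0$. If $Z$ denotes a cluster's total sales, then $u_t=Z+d_tX_t$.

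Fix $0<\rho<\min\{-d_3,d_2/2\}$ and put $\delta_t=d_t+\rho$. Take three *principal* banks $1,2,3$, of those types, each of size $1/\rho$. In a cluster $S$ of principal banks,

$$x_i=\frac{L_i-Z}{\delta_i},\qquad \sigma_SZ=\sum_{i\in S}\frac{L_i}{\delta_i},\qquad\text{where }\sigma_S=1+\sum_{i\in S}\frac1{\delta_i}.\tag{C.1}$$

Banks 1 and 2 prefer a larger $Z$, and bank 3 prefers a smaller one. Since $\det M_S=\sigma_S\prod_{i\in S}\delta_i>0$, we have $\sigma_S<0$ whenever $3\in S$.

Let $\eta>0$ be small. By (C.1), there are unique needs $L_1,L_2,L_3$ for which the pairs have totals

$$Z_{12}=2-\eta/2,\qquad Z_{23}=2+\eta/2,\qquad Z_{13}=2+\eta W.$$

These needs satisfy $L_i=2+\delta_i+O(\eta)>0$. Bank 2 strictly prefers $\{2,3\}$ to $\{1,2\}$.

For each weight $z_j$, add a *small* bank of type 2, with need $L^*=2+d_2/2$ and size $2\eta|\sigma_{13}|\hat z_j/d_2$. Small banks have sales $O(\eta)$ in every cluster. Mark the pairs formed by bank 1 and the small bank of each input. For a set $J$ of small banks, write $C_J=\{1,3\}\cup J$.

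**Preferences.** The following hold for all sufficiently small $\eta$.

(a) In a cluster with exactly two principals, each of them sells $1+O(\eta)$. A sole principal sells $(2+\delta_i)/(1+\delta_i)>1$ in the limit. With all three present, banks 1 and 2 sell $1-1/(\sigma_{123}\delta_i)>1$ in the limit.

(b) Adding small banks to $\{2\}$, $\{1,2\}$ or $\{2,3\}$ strictly raises each principal's sales. In these clusters $x_2<2$, so $u_2=L_2-\rho x_2$ has limit at least $2+d_2-\rho>L^*$. The small banks' total sales $\zeta$ are thus negative. The claim for $\{2\}$ follows. For $\{i,2\}$, the change in $(x_i,x_2)$ is

$$\frac{-\zeta}{\det M_{\{i,2\}}}\Big(\rho,\ (1+\delta_i)(1+d_2)-1\Big)\gg0.$$

(c) In $C_J$ we have $u_2=2+O(\eta)$. So $C_J$ is a bail-in cluster, and $\zeta=\eta|\sigma_{13}|\hat z(J)+O(\eta^2)$. The first formula of (C.1) still holds for banks 1 and 3, with

$$Z=Z_{13}+\zeta/\sigma_{13}=2+\eta\big(W-\hat z(J)\big)+O(\eta^2).$$

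Hence bank 1 strictly prefers $C_J$ to $\{1,2\}$ if $z(J)\le W$, and otherwise strictly prefers $\{1,2\}$. Bank 3 strictly prefers $C_J$ to $\{2,3\}$ if $z(J)\ge W$, and otherwise strictly prefers $\{2,3\}$. For $J\ne J'$, banks 1 and 3 rank $C_J$ and $C_{J'}$ strictly and oppositely.

(d) A small bank strictly prefers any $C_J$ containing it to any cluster without banks 2 and 3. There $u_2$ tends to $0$ or to $(2+\delta_1)/(1+\delta_1)<2$. A cluster of small banks only, with total size $A$, has $u_2=L^*(1+d_2)A/(1+(1+d_2)A)$. It is a bail-in cluster, and $u_2$ is strictly increasing in $A$.

**(R1).** Consider a weakly stable partition.

- If the principals are all apart or all together, then $\{1,2\}$ blocks by (a).
- If only 1 and 2 are together, then $\{2,3\}$ blocks by (a) and (b).
- If only 2 and 3 are together and small banks are with them, then $\{2,3\}$ blocks by (b).
- If $\{2,3\}$ is itself a cluster, let $J$ contain all small banks. Then $C_J$ blocks by (a), (c) and (d).

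All these blocking clusters are bail-in clusters, so the partition contains some $C_J$. Bank 2 would gain from either pair by (a). Then (c) forces $z(J)=W$.

**(R2).** If $z(J)=W$, take $C_J$, $\{2\}$, and one cluster of the remaining small banks. Let $S$ be any other cluster.

- With no principal, $S$ meets $J$ or is a proper subset of the third cluster. A small bank rejects it by (d).
- With one or three principals, a principal rejects it by (a) or (b).
- With principals 1 and 2, bank 1 rejects it by (b) and (c). With principals 2 and 3, bank 3 does.
- If $S=C_{J'}$, bank 1 or bank 3 rejects it by (c). ∎

### C.3 Three Types with a Zero Overlap

**Lemma C.3.** *A $3\times3$ overlap matrix with $G_{12}=0<G_{13}G_{23}$ is universal.*

*Proof.* **Encoding.** We use kernels of directed graphs, in the manner of Chvátal (1973). Call $y\in\{0,1\}^V$ a *solution* of a digraph on $V$ if, for each vertex $v$,

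$$y_v=1\iff y_{v'}=0\text{ for every arc }v'\to v.\tag{C.2}$$

View the circuit as a digraph. Join each input to a new vertex by arcs in both directions. Add a directed triangle, with an arc from the output to one of its vertices.

The two-cycles leave the inputs free, and the gates compute NOR. The triangle can satisfy (C.2) exactly when the output is $1$. So the solutions, restricted to the inputs, give exactly $\mathcal F$. Every vertex has an incoming arc.

**Clearing.** Rescale with $D=\mathrm{diag}(G_{13}/G_{11},G_{23}/G_{22},1)$ and $c=1/G_{33}$ to obtain

$$G=\begin{pmatrix}a&0&a\\0&b&b\\a&b&1\end{pmatrix},\qquad a,b>0,\quad a+b\le1.$$

All banks have size $1/\eta$, with $\eta>0$ small. Call banks of type 3 *hubs*. A type-1 bank with *load* $p$ has need $p(a+\eta)/a$. A type-2 bank with load $q$ has need $q(b+\eta)/b$.

Consider a cluster with at most one bank of each type. Let $\xi$ be the hub's sales, with $\xi=0$ if there is no hub. The banks of types 1 and 2 sell

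$$\frac pa-\frac{a\,\xi}{a+\eta}\qquad\text{and}\qquad\frac qb-\frac{b\,\xi}{b+\eta}.\tag{C.3}$$

A hub with need $\lambda$ sells

$$\xi=(\lambda-p-q)/\kappa,\qquad\kappa=1+\eta-\frac{a^2}{a+\eta}-\frac{b^2}{b+\eta}\in[\eta,2].\tag{C.4}$$

In (C.4), the load and the term of $\kappa$ belonging to an absent type are omitted. Call $\lambda-p-q$ the *slack*. Hubs prefer a smaller $\xi$, and the other banks prefer a larger one.

**Population.** For each vertex $v$, list its arcs as $e(v,1),\dots,e(v,n_v)$, with incoming arcs first. Create the following banks:

- type-1 banks $P_{v,j}$ for $j\le n_v+1$, and type-2 banks $Q_{v,j}$ for $j\le n_v$;
- a hub $H_e$ for each arc $e$, and hubs $H_{v,j}$ for $j\le n_v$;
- for each hub, a type-1 bank called its *guard*.

The *designated* clusters are the pairs of a hub and its guard, and the *chain clusters*

$$C_{v,j}=\{P_{v,j},Q_{v,j},H_{e(v,j)}\},\qquad C'_{v,j}=\{P_{v,j+1},Q_{v,j},H_{v,j}\}.$$

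Assign numbers $\phi\in(0,1)$ that decrease strictly along each chain $C_{v,1},C'_{v,1},C_{v,2},\dots$. Choose them so that $\phi(C_{v,j})>1/2$ at incoming arcs and $\phi(C_{v,j})<1/2$ at outgoing arcs.

Let the numbers $\alpha_{v,j}$ and $\gamma_e$ be distinct terms of the sequence $10^{-2},10^{-3},\dots$, taken from its beginning. Give $P_{v,j}$ load $1+\alpha_{v,j}$, and give $H_e$ need $2+\gamma_e$. Using (C.4), choose in turn:

1. the load of $Q_{v,j}$, so that $\xi=\eta\phi(C_{v,j})$ in $C_{v,j}$;
2. the need of $H_{v,j}$, so that $\xi=\eta\phi(C'_{v,j})$ in $C'_{v,j}$;
3. the load of each guard, so that $\xi=\eta$ in its designated pair.

For small $\eta$, all needs are positive and all designated clusters are bail-in clusters. For each input $v$, mark the pair $(P_{v,n_v},H_{e(v,n_v)})$.

**Acceptable clusters.** As $\eta\to0$, the load of $Q_{v,j}$ and the need of $H_{v,j}$ tend to

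$$1+\gamma_{e(v,j)}-\alpha_{v,j}\qquad\text{and}\qquad2+\gamma_{e(v,j)}-\alpha_{v,j}+\alpha_{v,j+1}.$$

A guard's load and its hub's need have the same limit. A combination of the $\alpha$'s and $\gamma$'s with integer coefficients in $[-4,4]$ vanishes only if all coefficients do. Two facts follow for small $\eta$.

First, banks of the same type have distinct limiting needs. By Lemma C.1, an acceptable cluster has at most one bank of each type.

Second, among clusters with a hub and at most one bank of each type, exactly the designated ones have limiting slack zero. Indeed, hubs' needs and guards' loads are near $2$, and other loads are near $1$. So zero slack requires either a guard alone, or one $P$ and one $Q$. Comparing coefficients then identifies the cluster.

By (C.3), acceptability forces $\xi\ge0$. Consequently:

(∗) An acceptable cluster that contains a hub and is not designated has positive limiting slack, and its hub sells more than $\eta$.

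**(R1).** Let $\mathcal P$ be weakly stable. Suppose some hub is in a cluster that is not designated, and choose such a hub $H$ with the greatest limiting need. If its guard were with any hub, that cluster would not be designated. By (∗), that hub would have a greater limiting need than $H$, which is impossible. So the guard has no hub, and it blocks together with $H$. This contradiction shows that every hub is in a designated cluster.

Every bank ranks its designated clusters strictly. Banks of types 1 and 2 prefer each of them to a cluster of $\mathcal P$ without a hub. Hence:

(∗∗) A designated cluster belongs to $\mathcal P$ if and only if none of its members is in a designated cluster of $\mathcal P$ that it strictly prefers.

Banks of types 1 and 2 prefer earlier clusters in their chain. A hub $H_e$ prefers its cluster at the tail of $e$ to its cluster at the head. Every hub ranks its guard last. Thus (∗∗) is equivalent to three rules:

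- $C'_{v,j}\in\mathcal P$ if and only if $C_{v,j}\notin\mathcal P$.
- $C_{v,j}\in\mathcal P$ if and only if both of the following hold: $C_{v,j-1}\in\mathcal P$ when $j>1$, and the cluster at the tail of $e(v,j)$ is not in $\mathcal P$ when that arc is incoming.
- A hub is with its guard if and only if it is in no chain cluster of $\mathcal P$.

Set $y_v=1$ when $C_{v,n_v}\in\mathcal P$. Outgoing arcs come last, so each $C_{v,j}$ at an outgoing arc is in $\mathcal P$ exactly when $y_v=1$. The second rule now gives (C.2). The pattern of $\mathcal P$ is the restriction of $y$ to the inputs, so it lies in $\mathcal F$.

**(R2).** Given a solution $y$, select $C_{v,j}$ exactly when no incoming arc among $e(v,1),\dots,e(v,j)$ has a tail $v'$ with $y_{v'}=1$. Complete the selection by the first and third rules. By (C.2), all three rules hold, and hence so does (∗∗).

The selected clusters are therefore disjoint. They cover all hubs and all type-2 banks. Leave the remaining type-1 banks alone. This is a partition into acceptable bail-in clusters with the required pattern. Let $S$ be a cluster outside it.

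- If $S$ is not acceptable, a member that prefers being alone rejects it.
- If $S$ is designated, a member rejects it by (∗∗).
- If $S$ is acceptable, has a hub and is not designated, the hub rejects it by (∗).
- Otherwise $S$ contains a type-2 bank, or is a type-1 singleton outside the partition. That bank is currently with a hub, and it rejects $S$ by (C.3). ∎

### C.4 Adding a Type

**Lemma C.4.** *Let $G$ be an overlap matrix with a type $0$ such that $G_{00}=1$ and $w_t:=G_{0t}>0$ for all $t\ne0$. If $G'=(G_{st}-w_sw_t)_{s,t\ne0}$ is a universal overlap matrix, then $G$ is universal.*

*Proof.* Take a population $\{1,\dots,n\}$ representing $\mathcal F$ on $G'$, with matrices $M'_S$ and sales $x'(S)$. Put

$$w_S=(w_{t(i)})_{i\in S},\qquad v(S)=(M'_S)^{-1}w_S,\qquad\omega(S)=w_S\cdot x'(S)=v(S)\cdot L_S,$$

with $\omega(\varnothing)=0$. For nonempty $S$ we have $w_S\cdot v(S)>0$, so $v(S)$ has a positive entry. For a bail-in cluster, $\omega(S)>0$.

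We may assume $\omega(S)\ne\omega(S')$ for disjoint nonempty $S,S'$. To arrange this, replace $L_i$ by $L_i+\nu^i$ for a small $\nu>0$. Each difference becomes a nonzero polynomial in $\nu$, and $\mathcal F$ is still represented.

**Population.** On $G$, keep these banks and marked pairs, but give bank $i$ need $L_i+Rw_{t(i)}$. A nonempty cluster of these banks alone now sells $M_S^{-1}L_S+RM_S^{-1}w_S$. The vector $M_S^{-1}w_S$ also has a positive entry. So we can fix $R>\max_S\omega(S)$ large enough that:

(a) Every such cluster has a member selling more than $1+\max_{i,S}x'_i(S)$.

Add $n+1$ *anchors* $j=0,\dots,n$ of type 0, with size $\eta^{-2}$ and need $R+j\eta$. For small $\eta$, Lemma C.1 gives:

(b) No acceptable cluster contains two anchors.

Consider anchor $j$ together with a possibly empty set $S$ of original banks. Let $\xi$ be the anchor's sales, let $x$ be the others' sales, and put $h=\xi+w_S\cdot x-R$. The clearing equations are $h=j\eta-\eta^2\xi$ and $M'_Sx+hw_S=L_S$. Therefore

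$$x=x'(S)-j\eta\,v(S)+O(\eta^2),\qquad\xi=R-\omega(S)+O(\eta).\tag{C.5}$$

**(R1).** Take a weakly stable partition. By (b), and since there are $n+1$ anchors, some anchor is alone. If a cluster had no anchor, its member from (a) would form a blocking bail-in cluster with the lone anchor, by (C.5). So every cluster has exactly one anchor.

Removing the anchors leaves a partition $\mathcal P'$ with the same pattern. If a bail-in cluster $S$ blocked $\mathcal P'$ on $G'$, then by (C.5), $S$ and the lone anchor would form a blocking bail-in cluster on $G$. Hence $\mathcal P'$ is weakly stable, and the pattern lies in $\mathcal F$.

**(R2).** Take $\mathcal P'$ as in (R2) on $G'$. Give anchor $n$ to its cluster with the largest $\omega$, anchor $n-1$ to the next, and so on. Leave the unused anchors alone. By (a) and (C.5), this is a partition into acceptable bail-in clusters, and it has the same pattern.

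A cluster with no anchor is rejected by (a), and one with several anchors is rejected by (b). Consider a cluster outside the partition made of anchor $j$ and a set $S$.

- If $S=\varnothing$, the anchor currently has partners, and it rejects.
- If $S\ne\varnothing$ and $S\notin\mathcal P'$, the member that rejects $S$ on $G'$ still rejects.
- If $S\in\mathcal P'$ and $j$ is below the anchor assigned to $S$, a member with $v_i(S)>0$ rejects.
- If $S\in\mathcal P'$ and $j$ is above that anchor, then $j$ is currently in a cluster with a larger $\omega$, and it rejects. ∎

### C.5 Induction

**Lemma C.5.** *Every overlap matrix without gross substitutes is universal.*

*Proof.* We use induction on $m$. Overlap matrices with $m\le2$ have gross substitutes, so let $m\ge3$. By Lemmas C.2 and C.3, we may assume that

$$G_{st}G_{pp}\ge G_{sp}G_{tp}\quad\text{for all distinct types }p,s,t.\tag{C.6}$$

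Then "$G_{st}>0$" is an equivalence relation. So $G$ is block diagonal with entrywise positive blocks, and some block lacks gross substitutes. Passing to that block, we may assume that all entries of $G$ are positive.

Write $G$ as the Gram matrix of vectors $g_t$. We claim that any three of them are linearly independent. A dependence would have three nonzero coefficients, since any two of the vectors are independent. The coefficients cannot all have the same sign, since the inner products are positive. So some $g_p$ would be a positive combination of $g_s$ and $g_t$. The components of $g_s$ and $g_t$ orthogonal to $g_p$ would then be nonzero and point in opposite directions. Their inner product $G_{st}-G_{sp}G_{tp}/G_{pp}$ would be negative, contrary to (C.6).

If $G$ is singular, choose any type $p$. Otherwise choose $s\ne t$ with $(G^{-1})_{st}>0$, and take $p\notin\{s,t\}$. Rescale so that $G_{pp}=1$, and let $G'$ be the Schur complement of that entry.

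The matrix $G'$ is positive semidefinite, and it is nonnegative by (C.6). Its principal minors of orders one and two are positive by the claim. So it is an overlap matrix. If $G$ is singular, so is $G'$. Otherwise $(G')^{-1}$ is the principal submatrix of $G^{-1}$ omitting $p$, and it retains the positive entry.

In both cases $G'$ lacks gross substitutes, so it is universal by induction. Lemma C.4 completes the step. ∎

### C.6 Exponential Impact and Running Time

By Lemma C.5, some population represents $\mathcal F$ on $G(\beta)$ under linear impact. Let $\bar x(S)$ be its sales. Multiplying all needs by $\tau>0$ multiplies all sales by $\tau$, so the needs can be placed in $(0,\ell)$.

For exponential impact, use $|1-e^{-z}-z|\le z^2$ for $|z|\le1$. Put $K=(\max_l\beta_l)\max_S\|\bar x(S)\|_1$. If $\tau K\le1$, then $\tau\bar x(S)$ satisfies each exponential clearing equation up to an error of $(\tau K)^2$. By Lemma 3.1, the true sales satisfy

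$$\|x(S)/\tau-\bar x(S)\|_2\le\tau K^2\sqrt n\,\max_iA_i.\tag{C.7}$$

For small $\tau$, all strict inequalities certifying (R1) and (R2) are preserved. By continuity, they also survive small changes of sizes and needs. This proves part 1.

For part 2, fix rational $\Pi$ and $\beta$. All rescalings are rational, and the number of banks is polynomial in the size of the circuit. Apart from explicit rational data, the construction chooses at most $3m$ small parameters ($\eta$, $\nu$ or $1/R$), one after another. Each must give the right signs to a list of sales, values of $\omega$, and differences between these quantities or given thresholds. We have shown that every sufficiently small value does so.

By Cramer's rule, each listed quantity is a ratio of integer polynomials in the parameter. The degrees and the bit lengths of the coefficients are bounded by a polynomial in the size of the earlier data, uniformly over clusters. By Cauchy's bound, a nonzero integer polynomial whose coefficients are at most $H$ in absolute value has no root in $(0,1/(1+H))$. All signs are therefore constant on $(0,2^{-b}]$ for a polynomially bounded $b$. We can take the parameter to be $2^{-b}$ without examining any cluster.

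Finally, the nonzero linear sales and their nonzero differences are at least $2^{-\mathrm{poly}}$ in absolute value. So (C.7) allows a choice of $\tau$ with polynomial bit length. The resulting population has a stable, or weakly stable, partition exactly when the circuit is satisfiable. ∎

## Appendix D. Remaining Proofs

### D.1 Proof of Corollary 4.3

Part 1 and the equivalence of (a) and (b) follow from Theorems 4.1 and 4.2.

The matrix $G(\beta)$ is invertible exactly when $\Pi$ has rank $m$, and its determinant is then positive. For a set $J$ of $m-1$ columns, let $\nu^J_s$ be $(-1)^s$ times the minor of $\Pi$ on the columns $J$ with row $s$ removed. The vector $\nu^J$ is zero if these columns are dependent, and otherwise spans their orthogonal complement. By the Cauchy–Binet formula,

$$\det G(\beta)\,\big(G(\beta)^{-1}\big)_{st}=\sum_J\Big(\prod_{l\in J}\beta_l\Big)\nu^J_s\nu^J_t.$$

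Condition (c) says that $\nu^J_s\nu^J_t\le0$ for all $J$ and all $s\ne t$, so it implies (b). Conversely, set $\beta_l=1$ on $J$ and let the other coordinates tend to zero. Then (b) gives $\nu^J_s\nu^J_t\le0$. ∎

### D.2 Proof of Proposition 5.1

The modified equations are the optimality conditions for minimizing (A.1) minus $\sum_iL_ix_i$ over $x\ge0$. They have a unique solution by strong convexity.

Suppose $S$ blocks $\{N\}$. All sales are nonnegative, so $X(S)\le X(N)$. Discounts are nondecreasing in $X$, so $u(S)\le u(N)$. Then $x_i(S)\ge x_i(N)$ for every $i\in S$, a contradiction. ∎
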